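# The threshold for calibration and resolution in linear protocols

Claude

*Autonomous unpublished manuscript*

**Abstract.** The K29 strategy for linear protocols is guaranteed to be calibrated and resolved in a soft neighborhood once that neighborhood has collected weight much larger than $\sqrt n$ in $n$ rounds. We determine how far this threshold can be lowered. For every bounded admissible kernel, a modification of K29 replaces $\sqrt n$ by the Euclidean norm of the first $n$ Kolmogorov widths of the kernel. No strategy does better for any kernel on the data space, provided one test linear in the forecast is included. For the Sobolev space used in the original analysis, with $m$ forecast coordinates and $l\ge2$ data coordinates, the exact order of the threshold is $(\log n)^{m+l-1/2}$.

## 1 Introduction

Vovk, Nouretdinov, Takemura and Shafer [1] showed that in any linear protocol the K29 strategy ensures

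$$\Big\|\sum_{i=1}^nF(f_i,x_i)(y_i-f_i)\Big\|\le\operatorname{diam}(\mathbf Y)\,\mathbf c_{\mathcal F}\|F\|_{\mathcal F}\sqrt n\tag{1}$$

for all $F$ in a given reproducing kernel Hilbert space (RKHS) $\mathcal F$. Here $x_i$ are the data, $f_i$ the forecasts, and $y_i\in\mathbf Y$ the observations. Taking for $\mathcal F$ a tensor product of Sobolev spaces, they concluded that the forecasts are nearly unbiased in a soft neighborhood $I$ when $\sum_iI(f_i,x_i)\gg\sqrt n$.

The order $\sqrt n$ in (1) cannot be improved in general [2], and it persists in later extensions of K29 [3, 4]. It does not follow that a neighborhood needs weight $\sqrt n$. For a finite family of tests, each error can be bounded in terms of that test's own weight [5]. For countable families, randomized forecasts can be asymptotically unbiased on every selected infinite subsequence [6, 7], in the spirit of Dawid's criterion [8]. We know of no earlier result that identifies the threshold for a whole infinite-dimensional RKHS.

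The threshold is defined in §2 and bounded from above in §3. In §4 we match this bound for arbitrary kernels on the data space. This also gives a necessary and sufficient condition for Dawid's criterion to be attainable for all tests in the space at once. The Sobolev space of [1] is treated in §5. Its exponent $m+l-1/2$ is exact for general tests, and also for tests that give every round a nonnegative weight. For tests that are nonnegative everywhere, we only locate the exponent between $m+l-2$ and $m+l-1/2$.

Several ingredients are borrowed. Bounding Gram determinants by low-rank approximation is standard in work on information gain; see [9] for sharp results. Greedy selection of points is compared with widths in [10]. Freezing a variable when it reaches its limit is familiar from discrepancy theory [11]. A precursor of the half-integer exponent is Long's $\Theta(\sqrt{\log n})$ bound for noise-free on-line learning of smooth functions of one variable [12].

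## 2 The threshold as the value of a game

Let $\mathbf Y$ be a pre-compact subset of a Hilbert space $\mathbf L$, with diameter $D>0$ and closed convex hull $\mathbf F$. Let $\mathbf X$ be a non-empty set. The following game has perfect information, and Forecaster's strategies are deterministic.

> FOR $n=1,2,\dots$:
> &emsp;Reality chooses $x_n\in\mathbf X$.
> &emsp;Forecaster chooses $f_n\in\mathbf F$.
> &emsp;Reality chooses $y_n\in\mathbf Y$.
> END FOR

Put $Z:=\mathbf F\times\mathbf X$, $z_n:=(f_n,x_n)$ and $\xi_n:=(y_n-f_n)/D$, so that $\|\xi_n\|\le1$. We use Theorem 1 of [1] in the following form.

**Meta-theorem.** *For every continuous $S:\mathbf F\to\mathbf L$ there is $f\in\mathbf F$ such that $\langle S(f),y-f\rangle\le0$ for all $y\in\mathbf Y$.*

Let $\mathcal F$ be an RKHS on $Z$ with kernel $\mathbf k$, so that $F(z)=\langle F,\mathbf k_z\rangle$. As in [1], we assume that $\mathbf c_{\mathcal F}:=\sup_z\|\mathbf k_z\|<\infty$ and that $\mathbf k$ is *admissible*: $\mathbf k((f,x),z')$ is continuous in $f$.

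For a tolerance $\epsilon\in(0,1]$, the *threshold* $T_n(\epsilon)$ is the infimum of those $T\ge0$ for which Forecaster can guarantee

$$\Big\|\sum_{i=1}^nF(z_i)\xi_i\Big\|\le\epsilon\sum_{i=1}^n|F(z_i)|+T\|F\|_{\mathcal F}\qquad\text{for all }F\in\mathcal F.\tag{2}$$

To explain the name, call $\sum_i|F(z_i)|$ the *weight* of the test $F$, and call the left-hand side of (2) divided by the weight its *bias*. Under (2), the bias is at most $2\epsilon$ as soon as the weight exceeds $T\|F\|/\epsilon$. Conversely, if the bias is at most $\epsilon$ whenever the weight exceeds $T\|F\|$, then (2) holds. Inequality (1) gives $T_n(\epsilon)\le\mathbf c_{\mathcal F}\sqrt n$.

Our bounds involve the Kolmogorov widths

$$w_j:=\inf_{\dim U\le j}\ \sup_{z\in Z}\operatorname{dist}(\mathbf k_z,U),\qquad\Lambda_N:=\Big(\sum_{j=0}^{N-1}w_j^2\Big)^{1/2},$$

where $U$ ranges over subspaces of $\mathcal F$. The widths are non-increasing, and $w_0=\mathbf c_{\mathcal F}$.

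## 3 K29 with accounts

**Theorem 1.** *For each $\epsilon\in(0,1]$, Forecaster has a strategy that guarantees (2) for all $n$ simultaneously, with*

$$T=100\,\epsilon^{-1}\Lambda_{\lceil\epsilon^2n\rceil}.$$

The term $\epsilon\sum_i|F(z_i)|$ allows us to leave an error of size $\epsilon$ at each past point $z_i$. We therefore open an account at each point, charge as much as we can of each new error to the open accounts, and close an account when it is full.

The strategy maintains a tensor $V\in\mathbf L\otimes\mathcal F$, initially $0$, and a set $A$ of open accounts, initially empty. Each past round $i$ has a price $q_i\ge0$ and a balance $u_i\in\mathbf L$. Tensors act on $\mathcal F$ by $(\xi\otimes G)F=\langle G,F\rangle\xi$, and $\|VF\|\le\|V\|\|F\|$. Round $n$ proceeds as follows.

1. For $z\in Z$, define
$$q(z):=\min_{\alpha\in[-1,1]^A}\bigg(\Big\|\mathbf k_z-\frac\epsilon2\sum_{i\in A}\alpha_i\mathbf k_{z_i}\Big\|^2+\sum_{i\in A}q_i\alpha_i^2\bigg).\tag{3}$$
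Let $\alpha(z)$ be the minimizer and $r(z)$ the corresponding vector inside the norm.
2. Obtain $f_n$ by applying the meta-theorem to
$$S(f):=Vr(f,x_n)+\sum_{i\in A}q_i\alpha_i(f,x_n)u_i.$$
3. After seeing $y_n$, add $\xi_n\otimes r(z_n)$ to $V$, and add $\alpha_i(z_n)\xi_n$ to $u_i$ for each $i\in A$. Set $q_n:=q(z_n)$ and $u_n:=0$.
4. Remove from $A$ every $i$ with $\|u_i\|>1$. Insert $n$ into $A$ if $q_n>0$.

The quadratic part of (3) is positive definite and independent of $z$. Hence $\alpha(z)$ is unique and depends continuously on the numbers $\mathbf k(z,z_i)$. Since $V$ involves only the vectors $\mathbf k_{z_i}$ with $i<n$, admissibility makes $S$ continuous.

The main estimate says that the open accounts have a small total price.

**Lemma 1.** *However the forecasts are chosen in step 2, after round $n$ we have*

$$\sum_{i\in A}q_i\le10^4\epsilon^{-2}\Lambda_N^2,\qquad N:=\lceil\epsilon^2n\rceil.$$

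**Proof.** Split $A$ into the classes $A_P:=\{t\in A:P<q_t\le2P\}$, where $P$ ranges over the integer powers of 2. The classes with $P<4w_N^2$ contribute at most $8nw_N^2\le8\epsilon^{-2}\Lambda_N^2$.

Fix a non-empty class with $P\ge4w_N^2$. Put $\rho:=8P/\epsilon^2$ and $M:=\epsilon^2|A_P|/8$. For $t\in A_P$ and any real numbers $c_i$ indexed by the earlier elements of $A_P$,

$$\Big\|\mathbf k_{z_t}-\sum_ic_i\mathbf k_{z_i}\Big\|^2+\rho\sum_ic_i^2>P.\tag{4}$$

Indeed, if some $|c_i|>\epsilon/2$, the second term exceeds $2P$. Otherwise $\alpha_i=2c_i/\epsilon$ was feasible in (3) on round $t$, since accounts never reopen. The left-hand side is then at least $q_t$.

Let $\Gamma$ be the Gram matrix of $(\mathbf k_{z_t})_{t\in A_P}$. Then $\Gamma+\rho\,\mathrm{Id}$ is the Gram matrix of the vectors $(\mathbf k_{z_t},\sqrt\rho\,e_t)$, where the $e_t$ are orthonormal. By (4), each of these vectors has squared distance at least $\rho+P$ from the span of its predecessors. Write $\mu_1\ge\mu_2\ge\cdots$ for the eigenvalues of $\Gamma/\rho$, padded with zeros. Then

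$$\sum_i\log(1+\mu_i)\ge|A_P|\log(1+\epsilon^2/8)\ge0.9M.\tag{5}$$

The sum of all but the $j$ largest eigenvalues of $\Gamma$ is the least possible sum of squared distances from the $\mathbf k_{z_t}$ to a subspace of dimension at most $j$. Therefore

$$\sum_{i>j}\mu_i\le\frac{Mw_j^2}P,\qquad\mu_{2j+2}\le\mu_{2j+1}\le\frac M{j+1}\cdot\frac{w_j^2}P.$$

Let $J\le N$ be the first index with $w_J^2\le P/4$, and put $H:=\sum_{j<J}w_j/\sqrt P$, so that $H\ge J/2$. In (5), use $\log(1+ab)\le\sqrt a+\sqrt b$ for $i\le2J$, and $\log(1+\mu_i)\le\mu_i$ for the remaining terms. This gives

$$0.9M\le4\sqrt{MJ}+2H+0.25M.$$

Since $4\sqrt{MJ}\le0.4M+10J\le0.4M+20H$, we obtain $M\le88H$. Hence

$$\sum_{t\in A_P}q_t\le16\epsilon^{-2}PM\le1408\,\epsilon^{-2}\sum_{j<N:\ P<4w_j^2}w_j\sqrt P.$$

For each $j$, the sum of $\sqrt P$ over the powers of 2 below $4w_j^2$ is at most $7w_j$. Finally, $1408\cdot7+8<10^4$. ∎

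**Proof of Theorem 1.** On round $n$ the quantity

$$\mathcal K_n:=\|V\|^2+\sum_{i\le n}q_i\big(\|u_i\|^2-1\big)$$

changes by $2\langle S(f_n),\xi_n\rangle+q_n(\|\xi_n\|^2-1)\le0$. So $\mathcal K_n\le0$. Each $i\notin A$ has $q_i=0$ or $\|u_i\|>1$, and therefore

$$\|V\|^2\le\mathcal K_n+\sum_{i\in A}q_i.\tag{6}$$

By Lemma 1, $\|V\|\le T$. By construction,

$$\sum_{i\le n}F(z_i)\xi_i=VF+\frac\epsilon2\sum_{i\le n}F(z_i)u_i.$$

A balance changes only while its norm is at most 1, and then by at most 1. Thus $\|u_i\|\le2$, and (2) follows. ∎

### Square-summable widths

**Corollary 1.** *If $\sum_jw_j^2<\infty$, Forecaster can guarantee that the bias tends to zero for every $F\in\mathcal F$ with $\sum_{i=1}^\infty|F(z_i)|=\infty$.*

**Proof.** Keep separate books for each $\epsilon=2^{-\nu}$, $\nu\ge1$, and apply the meta-theorem to $\sum_\nu8^{-\nu}S^{(\nu)}$. In each set of books, $(\|V\|^2+\sum_iq_i\|u_i\|^2)^{1/2}$ grows by at most $\sqrt{q_n}\le w_0$ per round. By Cauchy–Schwarz, $\|S^{(\nu)}(f)\|\le nw_0^2$, so the series converges uniformly.

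We obtain $\sum_\nu8^{-\nu}\mathcal K_n^{(\nu)}\le0$. Now (6) and Lemma 1 give

$$\sum_\nu8^{-\nu}\|V^{(\nu)}\|^2\le10^4\sum_jw_j^2.$$

So for each $\epsilon=2^{-\nu}$, inequality (2) holds with a $T$ independent of $n$. ∎

For example, an RKHS continuously embedded in the Sobolev space $H^s([0,1]^d)$, $s>d/2$, has $w_j=O(j^{1/2-s/d})$ ([9], Propositions 4 and 5). The corollary applies when $s>d$, and in particular to Gaussian kernels.

## 4 A converse for arbitrary kernels on the data

**Theorem 2.** *Let $\mathbf Y=\{0,1\}$, and let $\mathcal G$ be any RKHS on $\mathbf X$ with $\mathbf c_{\mathcal G}=1$. Let $\mathcal F$ consist of the functions $G(x)+t(\frac12-f)$, where $G\in\mathcal G$ and $t\in\mathbb R$, with squared norm $\|G\|_{\mathcal G}^2+t^2$.*

*(a) There is an absolute constant $c>0$ such that, for $\epsilon\le c$ and $n\ge\epsilon^{-2}$,*
$$T_n(\epsilon)\ge c\,\epsilon^{-1}\Lambda_{\lceil\epsilon^2n\rceil}.$$

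*(b) If $\sum_jw_j^2=\infty$, Reality can ensure that some $F\in\mathcal F$ has infinite total weight and satisfies $F(z_i)\xi_i\ge\frac38|F(z_i)|$ for all $i$.*

Thus Theorem 1 is sharp up to an absolute constant for all these spaces, and the condition in Corollary 1 is necessary as well as sufficient.

Both lower bounds in this paper use the following devices. The *gain* of a test $F$ on round $i$ is $F(z_i)\xi_i^1-\epsilon|F(z_i)|$, where superscripts denote coordinates. We let Reality randomize, using finitely supported distributions. If (2) holds on every play, then any test $F$, even one depending on the play, has expected total gain at most $T\,\mathbb E\|F\|$.

A *triangular system* in an RKHS consists of points $p_k$, functions $g_k$ and numbers $a_k\ge0$ such that

$$g_k(p_j)=0\ \ (j<k),\qquad g_k(p_k)=a_k,\qquad\|g_k\|^2\le4a_k.$$

One such system is obtained greedily. Let $g_k$ be the component of $\mathbf k_{p_k}$ orthogonal to $\mathbf k_{p_1},\dots,\mathbf k_{p_{k-1}}$, and choose $p_k$ so that

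$$a_k=\|g_k\|^2\ge w_{k-1}^2/2.\tag{7}$$

This is possible by the definition of the widths, and these $g_k$ are orthogonal.

The next lemma is proved in Appendix A.

**Lemma 2.** *Let $0<v\le1$, $0<\epsilon\le v^3/48$ and $b:=\lfloor(v^3/(48\epsilon))^2\rfloor$. Let $U=\eta_1+\dots+\eta_b$ be a sum of martingale differences with $|\eta_i|\le1$ and conditional variances at least $v^2$. Then $s:=(\operatorname{sgn}U-\mathbb E\operatorname{sgn}U)/2$ satisfies $|s|\le1$, $\mathbb Es=0$, and*

$$\mathbb E(sU)-6\epsilon b\ge\frac{v^3\sqrt b}8\ge\frac{v^6}{768\,\epsilon}.$$

We always apply it to a block of $b$ rounds, conditionally on everything preceding the block.

**Proof of Theorem 2.** Take a greedy system in $\mathcal G$ and put $\Sigma:=a_1+\dots+a_N$. We have $w_0(\mathcal F)^2=5/4$, $w_0(\mathcal G)=1$ and $w_{j+1}(\mathcal F)\le w_j(\mathcal G)$. Hence (7) gives $\Sigma\ge\Lambda_N^2/5$ for every $N$.

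(a) Take $N:=\lceil\epsilon^2n\rceil$, $v:=1/4$, and $b$ as in Lemma 2, so that $Nb\le n$. Put $\lambda:=1/(8\sqrt\Sigma)$ and

$$F_k(f,x):=\tfrac12-f+\lambda\sum_{j\le k}s_jg_j(x),\qquad F:=F_N,$$

where $s_k\in[-1,1]$ will be fixed at the end of block $k$. By orthogonality, $|F_k-(\frac12-f)|\le1/8$ everywhere, and $\|F\|\le2$.

In block $k$ Reality plays $x=p_k$ for $b$ rounds. On these rounds $F=F_{k-1}+s_kh$, where $h:=\lambda a_k\le1/8$. There are two cases.

- If $|F_{k-1}(f,p_k)|>2h$, she plays $y=1$ when this value is positive and $y=0$ otherwise. Then $y-f$ has the sign of $F$, with $|y-f|\ge3/8$ and $|F|\ge h$. Let $\eta=\pm1/4$ be an auxiliary fair coin. The gain is at least $h/4\ge hs_k\eta$.
- Otherwise $|f-\frac12|\le3/8$. She draws $y$ with mean $f$, and we put $\eta:=y-f$, which has variance at least $1/16$. The gain is at least $F_{k-1}(f,p_k)\eta+hs_k\eta-3\epsilon h$, and the first term has mean zero.

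Define $s_k$ from these $\eta$ by Lemma 2. The expected gain in the block is at least $c'h/\epsilon$ for an absolute constant $c'>0$.

After the last block $F$ is known. Reality then plays $y=1$ exactly when $F(f,x)>0$, which gives nonnegative gains. Thus $2T\ge c'\lambda\Sigma/\epsilon=c'\sqrt\Sigma/(8\epsilon)$, which proves (a).

(b) Now $\sum_ka_k=\infty$. Taking $\lambda_k$ to be a small multiple of $1/(a_1+\dots+a_k)$, we have $\sum_k\lambda_k^2a_k\le1/64$ and $\sum_k\lambda_ka_k=\infty$. Put

$$F_k:=\tfrac12-f+\sum_{j\le k}s_j\lambda_jg_j.$$

On round $k$ Reality plays $x_k=p_k$. She sets $s_k=1$ if $F_{k-1}(z_k)\ge0$ and $s_k=-1$ otherwise, and plays $y_k=(1+s_k)/2$. As above, $s_k\xi_k\ge3/8$. The limit $F\in\mathcal F$ of the $F_k$ satisfies $s_kF(z_k)\ge\lambda_ka_k$ for all $k$. ∎

**Remark.** K29 itself can need weight $\sqrt n$ even when $T_n(\epsilon)$ is bounded. In Theorem 2, take $\mathbf X=\{0,1\}$ with the identity kernel, so that $\dim\mathcal F=3$. Let $E_x$ be the sum of the past errors at datum $x$, and let $W:=\sum_i(\frac12-f_i)(y_i-f_i)$. When $W>0$, K29 forecasts $\frac12+E_x/W$, clipped to $[0,1]$.

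For $n$ rounds let $x=0$, with $y=1$ exactly when $f\le1/2$. Then $W$ never decreases, and $E_0$ moves by at least $1/2$ per round. On at least every other round $|E_0|\ge1/4$, and $W$ grows by at least $\min\{1/4,1/(8W)\}$. Hence $W\ge c\sqrt n$ at the end. Now let $x=y=1$ for $\lfloor W/5\rfloor$ rounds. All these forecasts are at most $3/4$, so the indicator of $\{x=1\}$ has bias at least $1/4$.

## 5 Calibration and resolution in the Sobolev space

Let $\mathbf F\subseteq\mathbb R^m$ and $\mathbf X\subseteq\mathbb R^l$ be bounded with non-empty interiors, and put $d:=m+l$. Forecasting with $m+1$ classes is covered by dropping one coordinate of the simplex. Let $\mathcal F$ be the space used in §6 of [1]: the tensor product of $d$ copies of $H^1(\mathbb R)$, restricted to $Z$. Its kernel is $2^{-d}\exp(-\|z-\tilde z\|_1)$.

Since the weights of a neighborhood should be nonnegative, we consider two variants of the threshold. For $T_n'(\epsilon)$, we require (2) only for tests with $F(z_i)\ge0$ for all $i\le n$. For $T_n^+(\epsilon)$, we require it only for tests that are nonnegative on all of $Z$. Clearly $T_n^+\le T_n'\le T_n$.

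In this section $c$, $C$ and all implied constants are positive and depend only on $\mathbf X$ and $\mathbf Y$.

**Theorem 3.** *Let $m\ge1$ and $l\ge2$. For $\epsilon\le c$ and $\epsilon^2n\ge C$,*

$$\frac c\epsilon\big(\log(\epsilon^2n)\big)^{d-1/2}\le T_n'(\epsilon)\le T_n(\epsilon)\le\frac C\epsilon\big(\log(\epsilon^2n)\big)^{d-1/2}$$

*and*

$$T_n^+(\epsilon)\ge\frac c\epsilon\big(\log(\epsilon^2n)\big)^{d-2}.$$

*The upper bound also holds for $l<2$.*

Each forecast coordinate thus costs as much as a data coordinate, although Forecaster chooses it himself. To prove this, Reality must steer the forecasts to prescribed points. She does so with auxiliary tests, and repeats her construction along the last data coordinate until the norms of those tests become negligible.

### An auxiliary space

Let $\mathcal W_d$ be the tensor product of $d$ copies of $H_0^1([0,1])$, with norm $\|\partial_1\cdots\partial_dG\|_{L_2}$. Its elements are extended by zero to $\mathbb R^d$. Its kernel $\mathbf h$ satisfies

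$$\|\mathbf h_z\|\le1,\qquad\|\mathbf h_z-\mathbf h_{\tilde z}\|\le d\,\|z-\tilde z\|_\infty^{1/2}.\tag{8}$$

For $d=1$ this is the Cauchy–Schwarz inequality. The general case follows by changing one coordinate at a time. Appendix B proves the classical estimates

$$w_j(\mathcal F)^2\le C\,\frac{(\log j)^{2d-2}}j,\qquad w_j(\mathcal W_d)^2\ge c\,\frac{(\log j)^{2d-2}}j\qquad(j\ge2).\tag{9}$$

We write $z=(z',z^d)$ with $z'\in\mathbb R^{d-1}$.

**Lemma 3.** *Let $(p_k,g_k,a_k)_{k\le N}$ be a triangular system in $\mathcal W_d$ with $p_k\in[0,1]^d$ and $N^{-2}\le a_k\le1$. Put $\Sigma:=\sum_ka_k$. If $N\ge C$, $\epsilon\le c$ and $n\ge N^C\epsilon^{-2}$, then*

$$T_n'(\epsilon)\ge c\sqrt\Sigma/\epsilon.$$

*The same bound holds for $T_n^+(\epsilon)$ if, in addition,*

$$g_k(p_j',t)=0\quad\text{and}\quad|g_k(p_k',t)|\le a_k\qquad\text{for all }t\text{ and all }j\ne k.\tag{10}$$

**Proof.** A translation and dilation of $\mathbb R^d$ leave the $\xi_i$ unchanged and change the norm only by constant factors. So we may assume that $[-1,2]^d$ lies in the interior of $Z$. Every point of $[-1,2]^m$ is then the mean of a finitely supported distribution on $\mathbf Y$.

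We use two norm bounds, both obtained by tensoring their one-dimensional versions. First, $\|G\|_{\mathcal F}\le C\|G\|_{\mathcal W_d}$. Second, since $Z$ is bounded, a product $\prod_j\phi_j(z^j)$ of bounded Lipschitz functions has $\mathcal F$-norm at most $C\prod_j(\|\phi_j\|_\infty+\operatorname{Lip}\phi_j)$.

Fix a strategy for Forecaster that guarantees (2), with constant $T$, for the relevant class of tests. Put $v:=1/(2D)$ and take $b$ from Lemma 2.

*Labels.* Set

$$K:=2N,\qquad\gamma:=N^{-3},\qquad\tau:=\big(\gamma/(dK)\big)^2,\qquad\Theta:=\gamma\mathbb Z\cap[-K,K].$$

Every function $G=\sum_ks_kg_k$ with $|s_k|\le1$ has $\mathcal W_d$-norm at most $K$. By (8), $|G|\le K$, and $G$ changes by at most $\gamma$ over a sup-norm distance $\tau$.

A *label* is a pair $\kappa=(k,\theta)\in\{1,\dots,N\}\times\Theta$. Let $R$ be the number of labels, and put $\delta:=\tau/(8R)$. Obtain $\zeta_\kappa\in\mathbb R^{d-1}$ from $p_k'$ by moving coordinate $m+1$, by at most $\tau/2$, to a multiple of $4\delta$. There are enough multiples to give distinct labels distinct ones. Here we use $l\ge2$, which ensures $m+1<d$.

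With $\psi(t):=\min\{1,(2-|t|)_+\}$, define

$$\chi_\kappa(z'):=\prod_{j<d}\psi\big((z^j-\zeta_\kappa^j)/\delta\big).$$

At any $z'$, at most one $\chi_\kappa$ is nonzero, and for that label $\|z'-p_k'\|_\infty\le\tau$. Both $R$ and $1/\delta$ are $N^{O(1)}$.

*Reality's strategy.* She makes $B$ passes, where $B$ will be chosen at the end. Each pass consists of $N$ blocks of $b$ rounds. Block $k$ of pass $\beta$ produces a number $s_{\beta k}\in[-1,1]$.

At the start of this block she computes

$$\theta^*:=\sum_{j<k}s_{\beta j}g_j(p_k).$$

She rounds it to a nearest $\theta\in\Theta$ and sets $\kappa:=(k,\theta)$. Throughout the block the datum is

$$x:=\Big(\zeta_\kappa^{m+1},\dots,\zeta_\kappa^{d-1},\ \frac{\beta-1+p_k^d}B\Big).$$

Given the forecast $f$, for $j\le m$ put $\sigma^j:=1$ if $f^j<p_k^j$ and $\sigma^j:=-1$ otherwise. Call the round *near* if $|f^j-p_k^j|\le\delta$ for all $j\le m$, and *far* otherwise.

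- On a near round she draws $y$ from an equal mixture of two distributions with means $f+\epsilon D\sigma\pm(\frac12,0,\dots,0)$. Then $\sigma^j\xi^j$ has conditional mean $\epsilon$. Put $\eta:=\xi^1-\epsilon\sigma^1$. This is a centered version of $y^1/D$, so $|\eta|\le1$, and its conditional variance is at least $v^2$.
- On a far round she draws $y$ with coordinate means $\frac12+\frac32\sigma^j$. Then $\sigma^j\xi^j$ has conditional mean at least $2v$. Let $\eta=\pm v$ be an auxiliary fair coin.

Define $s_{\beta k}$ from these $\eta$ by Lemma 2. After the last pass she plays data with last coordinate 2, where all the tests below vanish.

*Far rounds are few.* For each label $\kappa=(k,\theta)$, each $j\le m$ and each sign, consider the nonnegative test

$$\psi(z^d)\;\psi\big((z^{m+1}-\zeta_\kappa^{m+1})/\delta\big)\;\min\big\{1,\big(\pm(p_k^j-z^j)\big)_+/\delta\big\}.$$

Its norm is $N^{O(1)}$. It is nonzero only on rounds that have label $\kappa$ and on which $\sigma^j$ is the chosen sign. On such a round, $\sigma^j\xi^j-\epsilon$ has conditional mean zero if the round is near, and at least $v$ if it is far. On every far round, at least one of these tests equals 1.

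Apply (2) to each test, take coordinate $j$ with the chosen sign, and sum the expectations. The number $\nu$ of far rounds satisfies

$$\mathbb E\nu\le N^{O(1)}T,\tag{11}$$

uniformly in $B$.

*The main test.* Put $G_\beta:=\sum_ks_{\beta k}g_k$ and $I:=H+J$, where

$$H(z):=\sum_{\beta=1}^BG_\beta(z',Bz^d-\beta+1),$$

$$J(z):=\psi(z^d)\Big(2K+\sum_{\kappa=(k,\theta)}\big(\tfrac32a_k-\theta-2K\big)\chi_\kappa(z')\Big).$$

The terms of $H$ occupy slabs with disjoint interiors, so $\|H\|_{\mathcal W_d}^2=B\sum_\beta\|G_\beta\|_{\mathcal W_d}^2$. The $s_{\beta k}$ are martingale differences, so $\mathbb E\|G_\beta\|_{\mathcal W_d}^2\le4\Sigma$. The function $J$ does not depend on $B$. Therefore

$$\mathbb E\|I\|_{\mathcal F}\le CB\sqrt\Sigma+N^{O(1)}.\tag{12}$$

Consider the point $z$ of a round in block $k$ of pass $\beta$, and put $\tilde z:=(z',p_k^d)$. Then $H(z)=G_\beta(\tilde z)$, and triangularity gives

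$$G_\beta(p_k)=\theta^*+s_{\beta k}a_k.$$

Only the current label can have $\chi_\kappa(z')>0$. If $\chi_\kappa(z')=0$, then $I(z)\ge2K-K>0$. Otherwise $J(z)\ge\frac32a_k-\theta$ and $\|\tilde z-p_k\|_\infty\le\tau$, so

$$I(z)\ge\big(\tfrac32+s_{\beta k}\big)a_k-2\gamma\ge0.$$

Thus $I$ gives every round a nonnegative weight.

*Its gain.* On a far round $|I(z)|\le3K$, so the gain is at least $-6K\ge a_ks_{\beta k}\eta-7K$. On a near round $\chi_\kappa(z')=1$, and

$$I(z)=\big(\tfrac32a_k+\theta^*-\theta\big)+a_ks_{\beta k}+\langle G_\beta,\mathbf h_{\tilde z}-\mathbf h_{p_k}\rangle.\tag{13}$$

In particular $0\le I(z)\le3a_k$, so the gain is at least $I(z)\eta-6\epsilon a_k$.

Multiply (13) by $\eta$ and sum over the near rounds of the block. The first term is known before the block starts, so its contribution has mean zero. The third term contributes, in absolute value, at most

$$K\Big\|\sum_{\text{near}}\eta\,(\mathbf h_{\tilde z}-\mathbf h_{p_k})\Big\|.$$

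The summands are martingale differences, so by (8) this has expectation at most $Kd\sqrt{\tau b}=\gamma\sqrt b$.

Lemma 2 now bounds the expected total gain from below by

$$\sum_{\beta,k}\Big(\frac{a_kv^3}8-\gamma\Big)\sqrt b-7K\,\mathbb E\nu\ \ge\ \frac{cB\Sigma}\epsilon-7K\,\mathbb E\nu,$$

since $\gamma\le a_k/N$ and $N$ is large. Together with (11) and (12), this gives

$$\frac{cB\Sigma}\epsilon\le T\big(CB\sqrt\Sigma+N^{C_0}\big)$$

for an integer constant $C_0$ independent of $B$. Choose $B:=N^{C_0+1}$. As $\Sigma\ge1/N$, we obtain $T\ge c\sqrt\Sigma/\epsilon$. The passes take $BNb\le N^{C_0+2}\epsilon^{-2}$ rounds. This proves the first claim.

*Nonnegativity everywhere.* Under (10) we always have $\theta^*=0$, so the construction can be run with $\Theta:=\{0\}$. Then $J\ge0$, and it remains to check that $I\ge0$ on $Z$.

If $z^d\notin[0,1]$, then $H(z)=0$. If $z^d\in[0,1]$ and all $\chi_\kappa(z')$ vanish, then $I(z)\ge K$. In the remaining case $\chi_{(k,0)}(z')>0$ for some $k$. Then $J(z)\ge\frac32a_k$, while (10) and (8) give $|H(z)|\le a_k+\gamma$. So $I(z)\ge0$ again. ∎

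**Proof of Theorem 3.** By (9), $\Lambda_N^2\le C(\log N)^{2d-1}$ for $N\ge2$. The upper bound follows from Theorem 1.

For the lower bounds, take $N:=\lfloor(\epsilon^2n)^{1/C}\rfloor$, with $C$ from Lemma 3. By (7) and (9), a greedy system in $\mathcal W_d$ has $N^{-2}\le a_k\le1$ for large $N$, and $\Sigma\ge c(\log N)^{2d-1}$. Lemma 3 gives the bound on $T_n'$.

For $T_n^+$ we use Fekete points. Choose $p_1',\dots,p_N'\in[0,1]^{d-1}$ to maximize the Gram determinant of the kernel of $\mathcal W_{d-1}$. The maximum exists by continuity, and it is positive because the space is infinite-dimensional. Let $r_k$ be the component of $\mathbf h_{p_k'}$ orthogonal to all the other $\mathbf h_{p_j'}$. By maximality,

$$a_k:=\|r_k\|^2\ge w_{N-1}(\mathcal W_{d-1})^2.$$

Put $p_k:=(p_k',\frac12)$ and $g_k(z):=r_k(z')\,(1-|2z^d-1|)_+$. Then $\|g_k\|^2=4a_k$, and we have a triangular system satisfying (10). By (9), $N^{-2}\le a_k\le1$ and $\Sigma\ge c(\log N)^{2d-4}$. Lemma 3 completes the proof. ∎

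## 6 Further research

The exact exponent of $T_n^+$ remains open. So does the Sobolev threshold for $l\le1$, where Reality cannot use one data coordinate for labels and another for repetition. The test $I$ in Lemma 3 is not a product of functions of one variable, so the product neighborhoods used as examples in [1] may admit a still smaller threshold. Finally, the strategy of §3 adds only a convex quadratic program to each evaluation of the vector field, but it inherits from K29 the problem of finding the forecast efficiently when $m>1$.

## Appendix A: Fluctuations within a block

**Proof of Lemma 2.** We have $\mathbb EU^2\ge v^2b$. By convexity, replacing $\eta_b,\eta_{b-1},\dots,\eta_1$ in turn by independent fair signs can only increase the fourth moment. Hence $\mathbb EU^4\le3b^2$. Hölder's inequality gives

$$\mathbb E|U|\ge\frac{(\mathbb EU^2)^{3/2}}{(\mathbb EU^4)^{1/2}}\ge\frac{v^3\sqrt b}2.$$

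Since $\mathbb EU=0$, we have $\mathbb E(sU)=\mathbb E|U|/2\ge v^3\sqrt b/4$. The definition of $b$ gives $6\epsilon b\le v^3\sqrt b/8$ and $\sqrt b\ge v^3/(96\epsilon)$. ∎

## Appendix B: Widths of Sobolev spaces

Estimates such as (9) go back to Temlyakov; see [13] for the periodic case. We include a short proof.

The number of $\nu\in\{1,2,\dots\}^d$ with $\nu_1\cdots\nu_d\le u$ is of order $u(\log u)^{d-1}$. Hence the $j$th largest of the numbers $(\nu_1\cdots\nu_d)^{-2}$ is of order $(\log j)^{2d-2}/j^2$. The sum of all but the $j$ largest is therefore of order $(\log j)^{2d-2}/j$. The same holds for the numbers $\prod_i(1+|\nu_i|)^{-2}$, $\nu\in\mathbb Z^d$.

*Lower bound.* The functions $\prod_i\sqrt2\sin(\pi\nu_iz^i)/(\pi\nu_i)$ form an orthonormal basis of $\mathcal W_d$ and are orthogonal in $L_2$. So the operator $\int_{[0,1]^d}\mathbf h_z\otimes\mathbf h_z\,dz$ has eigenvalues $\prod_i(\pi\nu_i)^{-2}$. The mean squared distance from $\mathbf h_z$ to any $j$-dimensional subspace is at least the sum of all but the $j$ largest eigenvalues. This bounds $w_j(\mathcal W_d)^2$ from below.

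*Upper bound.* Enclose $Z$ in a cube of side $Q$. The Fourier coefficients of $\frac12e^{-|t|}$ on $[-Q,Q]$ are

$$\lambda_r=\frac{1-(-1)^re^{-Q}}{2Q\,(1+(\pi r/Q)^2)},\qquad r\in\mathbb Z.$$

They are positive and of order $(1+|r|)^{-2}$. The kernel of $\mathcal F$ therefore has the feature mapping

$$\Phi(z)=\Big(\sqrt{\lambda_{\nu_1}\cdots\lambda_{\nu_d}}\,\big(\cos(\pi\nu\cdot z/Q),\ \sin(\pi\nu\cdot z/Q)\big)\Big)_{\nu\in\mathbb Z^d}.$$

The $j$ indices with the largest coefficients give a subspace of dimension $2j$ whose squared distance from every $\Phi(z)$ is $O((\log j)^{2d-2}/j)$. Projecting this subspace onto the closed span of $\Phi(Z)$ does not increase these distances. That span is isometric to $\mathcal F$, with $\Phi(z)$ corresponding to $\mathbf k_z$. This bounds $w_{2j}(\mathcal F)^2$, and monotonicity of the widths completes the proof of (9). ∎
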